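\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\mm{\mathfrak{m}}
\def\mK{\mathcal{K}}
\def\rank{\operatorname{rank}}

\begin{document}

\title{On the Local Recovery of Generic Hidden Blocks by Smooth Autoencoders,\\
Proof of the Bottleneck ACS Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Bottleneck ACS Reconstruction Theorem}

Write $A$ for an unknown map that turns a code $a$, ranging over an open set $U\subseteq\R^d$, into a measurement in $\R^P$. In group sparse coding, $a$ lists the $s$ active blocks, and $A(a)=\sum_i f_i(a_i)$ with linear $f_i$. The block ACS (adaptive compressed sampling) theorem of Kong and Lucey~\cite{kl15} compares such a dictionary with a second one having the same number of blocks, block size and sparsity. Under a block RIP condition, the second can explain all measurements only by permuting the blocks and changing coordinates inside them. We ask what remains true when the blocks are nonlinear, may be hidden at any depth, and the second model is wrong about their number, their sizes and the way they are combined.

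A \emph{network} with input $a$ has finitely many \emph{nodes}, evaluated in order:
\begin{equation}
v_k=p_k(a,w_1,\dots,w_{k-1}),\qquad w_k=g_k(v_k)\in\R^{q_k}.
\end{equation}
The node maps $g_k$ are arbitrary smooth ($C^\infty$) maps on open sets. The $p_k$ are polynomial maps, and the output is one more polynomial map of $a$ and all the $w_k$. The coefficients of these polynomials are the \emph{weights}. The \emph{architecture} records the dimensions and the monomials that may occur. For example,
\[
A(a)=Ea+f_3\big(f_1(a_1,a_2),\,f_2(a_3,a_4)\big),
\]
with $E\in\R^{P\times4}$ and scalar-valued $f_1,f_2$, is a network with three nodes, each having two inputs.

Let the generator $A$ be a network. Let the decoder $B$ be any other network, with $D$ inputs, and let $b:U\to\R^D$ be a smooth choice of learned codes. Mark one node of $A$, with input $u\in\R^\alpha$, $\alpha\ge1$, and output $f(u)\in\R^q$. Number all the other nodes of $A$ and $B$ by $k=1,\dots,n$, and regard $u$ and the $v_k$ as functions of $a$. We use the following terms.
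\begin{itemize}
\item Node $k$ \emph{determines} $u$ on an open set if $u=h(v_k)$ there for a smooth $h$. The marked node is \emph{irredundant} if $du$ has rank $\alpha$ on $U$ and no other node of $A$ determines $u$ on any nonempty open set.
\item $J(a)\in\R^{P\times q}$ is the derivative of the measurement with respect to a vector added to the output of the marked node, and $\rho(a)=\rank[\,dA(a)\ \ J(a)\,]$. In the example, $\rho=P$ for $f_3$. If $P\ge5$, then $\rho=5$ for $f_1$ and $f_2$ when $E$ and the first derivatives are in general position.
\item $\theta_k(a)$ is the largest distance from a row of $du(a)$ to the row space of $dv_k(a)$. It measures how much $u$ can move, to first order, while $v_k$ stays fixed. Let $\theta(a)$ be the least $\theta_k(a)$ over the nodes of $B$, or $1$ if $B$ has none.
\item $W$ is the sum of $d$, the number of weights, and the number of node inputs and outputs, counted over both networks.
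\end{itemize}
Given an order $r$ and $L\ge2$, call a point $a$ \emph{$L$-regular} if three conditions hold. First, every $dv_k$ has constant rank near $a$. Second, $|a|$, the weights, and the derivatives of orders $0,\dots,r$ of $b$ and of all node maps, at the points where they are evaluated, are at most $L$ in size. Third, the following are at least $1/L$ at $a$: the nonzero singular values of $du$ and of each $dv_k$, the $(D+1)$-th singular value of $[\,dA\ \ J\,]$, and $\theta_k$ for each other node of $A$. In particular $D<\rho(a)$ at such a point.

\medskip
\noindent{\it The bottleneck ACS theorem:}
Fix the two architectures and the marked node. There are integers $N,m,r,C$ and a nonzero integer polynomial $Q$, depending on nothing else, with the properties below. The variables of $Q$ are the Taylor coefficients of $f$ of order at most $N$. Write $Q[f](z)$ for its value at the point $z$, and call $f$ \emph{generic} if $Q[f]\ne0$ on a dense subset of its domain. In (i) and (ii), the marked node is assumed irredundant, and the weights, the other node maps and the smooth map $b$ are otherwise arbitrary.
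\begin{enumerate}
\item[(i)] Suppose that $f$ is generic and
\begin{equation}
A(a)=B(b(a))\qquad\text{for all }a\in U.
\label{eq:hyp}
\end{equation}
Then each point of a dense open subset of $U$ has a neighborhood on which $\rho$ is constant and
\begin{equation}
D+\sum_{k\in\mK}q_k\ \ge\ \rho,
\label{eq:main}
\end{equation}
where $\mK$ is the set of nodes of $B$ that determine $u$ there. In particular, if $D<\rho$, a single node of $B$ determines $u$.
\item[(ii)] Without assuming Equation~\ref{eq:hyp}, at every $L$-regular point,
\begin{equation}
\big|Q[f](u(a))\big|\;\theta(a)^m\ \le\ L^C\max_{|\gamma|\le r}\big|\partial^\gamma(A-B\circ b)(a)\big|.
\label{eq:stable}
\end{equation}
\item[(iii)] For every smooth $f_0$, the map $f_0+p$ is generic for Lebesgue-almost every polynomial map $p$ of degree at most $N$. If no node has more than $\alpha$ inputs, one can take $N=\alpha W^2$. For any $\sigma>0$ and independent standard Gaussian vectors $\xi_\gamma$, the map $f_0+\sigma\sum_\gamma\xi_\gamma z^\gamma/\gamma!$ is almost surely generic for all architectures at once.
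\end{enumerate}

So a decoder that reconstructs the measurements through a bottleneck $D<\rho$ has to rediscover the input of a generic block at one of its own nodes. The true codes are never observed, and they need only fill an open set. Only the block in question has to be generic. The other blocks may be linear, may equal $f$, or may be chosen after seeing $f$. The conclusion is informative when the nodes of $B$ have few inputs, as in the following three cases. In each, the blocks to be recovered are generic, Equation~\ref{eq:hyp} holds, and the conclusion holds locally on a dense open set.

\emph{Overestimated sparsity and block size.} Let $A(a)=\sum_{i=1}^s f_i(a_i)$ with $a_i\in\R^\alpha$. Let $B(b)=\sum_{j=1}^t g_j(b_j)$ with $b_j\in\R^{\alpha'}$ be the active part of a dictionary of any width. Every node of $A$ is irredundant and has $J=I_P$. Hence the single inequality
\begin{equation}
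t\alpha'<P
\label{eq:dict}
\end{equation}
forces every $a_i$ to be a function of one learned block $b_{\pi(i)}$. If $\alpha'<2\alpha$, then $\pi$ is injective, since $(a_i,a_j)$ has rank $2\alpha$. If $\alpha'=\alpha$, then $b_{\pi(i)}$ and $a_i$ differ by a local diffeomorphism, however many spare blocks are active. The same holds for a nonlinear form of compressible structure from motion~\cite{kl16}, where a shape $\sum_if_i(a_i)\in\R^{p\times3}$ is multiplied by an unknown $3\times2$ orthographic camera. Put three camera angles in $a$, followed by sine and cosine nodes, and six free camera entries in $b$. Then $\rho=2p$, and the condition is $t\alpha'+6<2p$.

\emph{Softmax-masked decoders.} Object-centric models combine their blocks, pixel by pixel, as
\[
A(a)=\frac{\sum_i e^{\mu_i(a_i)}\,\varphi_i(a_i)}{\sum_i e^{\mu_i(a_i)}} .
\]
This is a network with nodes $f_i=(\varphi_i,\mu_i)$ and scalar nodes for exponentials and reciprocals. The masks are positive, so $\rho=P$. If $\alpha\ge2$, no scalar node can determine $a_i$. The conclusions just stated therefore hold for every masked decoder satisfying Equation~\ref{eq:dict}, even if all the $f_i$ are the same generic map.

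\emph{Deep generators.} Suppose that every node of $A$ has $\alpha$ inputs, is irredundant, and has $\rho>D$ on a dense set. Suppose that the nodes of $B$ have at most $\alpha$ inputs, with any depth and wiring. Then there is an injection $\pi$ from the nodes of $A$ to those of $B$ such that the inputs of nodes $i$ and $\pi(i)$ differ by a local diffeomorphism. Indeed $u=h(v)$ and $\rank du=\alpha$ make $h$ locally invertible, and irredundancy then makes $\pi$ injective. If the two networks have equally many nodes, all node inputs are identified up to a permutation and changes of coordinates inside blocks.

When $U$ is connected and all maps are analytic, one choice of $\pi$ works throughout a dense open set, because the vanishing of minors propagates from any open set. In~\cite{kl15}, each measurement is only assumed to have \emph{some} code. For immersive decoders, or analytic generators and decoders, Lemma~3 below turns that assumption into smooth local codes.

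Part (ii) also applies to the ordinary reconstruction error. Suppose that on the ball of radius $1/L$ about $a$, the map $A-B\circ b$ is bounded by $\varepsilon\le1$ and its derivatives of order $r+1$ are bounded by $L$. Its Taylor polynomial of degree $r$ is then $O(\varepsilon)$ on the ball of radius $\varepsilon^{1/(r+1)}/L$. So the maximum in Equation~\ref{eq:stable} is $O(L^r\varepsilon^{1/(r+1)})$, and $\theta$ decays as a power of $\varepsilon$ when $L$ is fixed and $Q[f](u(a))\neq0$. We have no useful bounds on $m,r,C$, and we give no learning algorithm.

The bottleneck, genericity and smoothness are all needed.
\begin{itemize}
\item If $\rho=d+q$, Equation~\ref{eq:main} is attained for every $d\le D\le\rho$. Put $a$ and $D-d$ coordinates of $f(u)$ in the code, let one node compute the remaining coordinates (if any), and copy the rest of $A$. If $\rho=P$ and $\alpha\ge2$, a dictionary of $P$ scalar blocks copies the measurement and has no node that determines $u$. Thus the threshold $D<\rho$ is sharp in both cases.
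\item Let $A(z,w)=(z,z^2,w,w^2)$ and $b_j=z+jw$ for $j=1,2,3$. Each coordinate of $A$ is a linear combination of the $b_j$ and $b_j^2$. Here $D=3<P=4$, yet no learned block determines $z$ or $w$.
\item By Kolmogorov's theorem~\cite{kolmogorov}, there are continuous scalar functions $b_1,\dots,b_{2d+1}$ on a cube such that every continuous $A$ equals $\sum_jg_j(b_j)$ with continuous $g_j$. A continuous scalar cannot determine a block with $\alpha\ge2$ on an open set. So recovery fails for continuous models, however large $P$ is.
\end{itemize}

For linear scalar blocks, uniqueness is treated by Hillar and Sommer~\cite{hs}, and stability and overestimated dictionary size by Garfinkle and Hillar~\cite{gh}. The closest nonlinear result is that of Lachapelle et al.~\cite{lachapelle} for additive decoders. They require the true partition into blocks and independent first and second derivatives, hence $P\ge s\alpha(\alpha+3)/2$. They name masked decoders and an unknown partition as cases outside their theory. The second example above satisfies their derivative condition, so that condition does not survive one spare block. Brady et al.~\cite{brady} add polynomial interactions, and Matthes et al.~\cite{matthes} treat higher orders and coarser learned partitions. All three works take the learned code to have exactly the true dimension. Sparse sums of curved blocks also model neural representations~\cite{bhalla,fel}, and generic uniqueness of the code for a \emph{known} dictionary of this kind is shown in~\cite{biased}. To our knowledge, recovery of hidden blocks under an arbitrary mismatch of architecture, up to a sharp code length and with stability, is new. Our theorem does not contain these earlier ones: their conditions are explicit and admit linear or quadratic blocks, which need not be generic in our sense.

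The proof borrows several classical ideas. That superpositions satisfy algebraic differential equations goes back to Hilbert and Ostrowski~\cite{hilbert,ostrowski}. Varying a superposition to obtain a linear one appears in the work of Vitushkin and Henkin~\cite{vh}. Testing algebraic independence with derivations is standard, as in~\cite{ax}. Lemma~1 adapts Abel's method of eliminating unknown functions~\cite{abel}, and Lemma~2 adapts the leading-term count behind rank bounds for webs~\cite{pp}.

\section{Proof of Bottleneck ACS Theorem}

A small case shows where the bottleneck enters. Suppose that $f(z)+h(w)=g_1(b_1)+g_2(b_2)$ in $\R^3$, with scalar $z,w$ and $b(0)=0$, and pass to Taylor series at the origin. If the coefficients of $f$ are algebraically independent over $\Q$, some derivation $\delta$ of the field $\R$ sends them to the coefficients of any chosen series $\phi$. Write $g^\delta$ for the series obtained by applying $\delta$ to each coefficient of $g$. Then
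\[
\phi(z)+h^\delta(w)=\sum_{j=1}^2\big(g_j^\delta(b_j)+g_j'(b_j)\,b_j^\delta\big).
\]
We know nothing about the series $b_j^\delta$. But the two vectors $g_j'(b_j)$ have a common normal $\nu\ne0$, which does not depend on $\delta$, and multiplying by $\nu$ removes those terms. What remains expresses $\nu\cdot\phi(z)$, for every $\phi$, through series in $w$, in $b_1$ and in $b_2$, with fixed multipliers. By Lemma~1 below, this is impossible unless $dz$ is a multiple of $db_1$ or of $db_2$.

We now carry this out for all networks, and over any field $\F$ of characteristic zero. The freedom in the field is what will produce $Q$ and the stability bound.

Let $R=\F[[x_1,\dots,x_d]]$, with maximal ideal $\mm$ and fraction field $\K$. For a tuple $v$ of series, put $\bar v=v-v(0)$. A \emph{formal pair} with the given architectures consists of the following \emph{parameters} in $\F$: a base point $a^0$, the weights, the coefficients of a tuple $b\in R^D$, and the coefficients of a tuple of power series $g$ for each node. The input of $A$ is $a^0+x$, the input of $B$ is $b$, and a node with input $v$ outputs $g(\bar v)$. The matrix $J$, and the $P\times D$ Jacobian $M$ of $B$ at $b$, are defined by the chain rule. Every coefficient of every series so computed is an integer polynomial in finitely many parameters. Taylor expansion of smooth networks at a point gives a formal pair over $\R$.

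A \emph{$v$-module} with generators $c_1,\dots,c_e\in\K$ is the set of all sums $\sum_ic_i\psi_i(\bar v)$, where the $\psi_i$ are power series over $\F$. We set $v_0=0$, so that a $v_0$-module is a finite-dimensional $\F$-subspace of $\K$. Ranks and row spaces of formal matrices are taken over $\K$.

\medskip
\noindent{\it Proposition:}
Suppose that a formal pair satisfies $A=B(b)$, $\rank[\,dA\ \ J\,]>D$ and $\rank du=\alpha$, and that no $dv_k$ has a row space containing that of $du$. Then the coefficients of $f$ are algebraically dependent over $\Q$. If no node has more than $\alpha$ inputs, the coefficients of order at most $\alpha W^2$ are already dependent.

\begin{proof}
Let $\delta$ be a derivation of $\F$. Acting on coefficients, it gives a derivation of $R$ that preserves every power of $\mm$. The rule
\[
\delta\big(g(\bar v)\big)=g^\delta(\bar v)+dg(\bar v)\,\delta v-dg(\bar v)\,\delta(v(0))
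\]
holds for polynomial $g$, and hence, by truncation, for every series $g$. Apply this rule at the nodes, and the product rule to the polynomial maps, in the order of evaluation. We obtain
\begin{equation}
0=\delta\big(A-B(b)\big)=Jf^\delta(\bar u)-M\,\delta b+C_0\,c^\delta+\sum_{k=1}^nC_k\,g_k^\delta(\bar v_k).
\label{eq:var}
\end{equation}
Here $c^\delta$ is the vector over $\F$ that lists the images under $\delta$ of $a^0$, the weights, $u(0)$ and the $v_k(0)$. The matrices $C_k$ are fixed polynomial expressions in the weights, the inputs and outputs, and the Jacobians of the nodes. In particular they do not depend on $\delta$.

Differentiating $A=B(b)$ in $x$ gives $dA=M\,db$. Since $\rank M\le D<\rank[\,dA\ \ J\,]$, some column of $J$, say the first, lies outside the column space of $M$. Choose a row vector $\nu$ over $\K$ with $\nu M=0$ and $(\nu J)_1=1$. For $0\le k\le n$, let $V_k$ be the $v_k$-module generated by the entries of $\nu C_k$. There are fewer than $W$ generators in total. Equation~\ref{eq:var} gives
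\begin{equation}
\nu J\,f^\delta(\bar u)\in V_0+\dots+V_n\qquad\text{for every derivation }\delta.
\label{eq:member}
\end{equation}

In characteristic zero, a derivation of $\F$ can take arbitrary prescribed values on an algebraically independent set: extend the set to a transcendence basis, and extend the derivation across the remaining algebraic extension~\cite[Ch.~VIII, \S5]{lang}. If all coefficients of $f$ were independent, we could thus arrange $f^\delta=(\phi,0,\dots,0)$ for any polynomial $\phi$. Then every $\phi(\bar u)$ would lie in $\sum_kV_k$, contrary to Lemma~1 below.

For the bound on the order, we first move the expansion to a generic point. Define the \emph{re-expansion}
\[
\tau:\K\to\K[[y_1,\dots,y_d]],\qquad \tau(h)=\sum_\gamma(\partial^\gamma h)\,y^\gamma/\gamma!.
\]
This is a ring homomorphism that turns $\partial/\partial x_i$ into $\partial/\partial y_i$. The constant term of $\tau(h)$ is $h$, so nonzero elements become units. It carries our formal pair to a formal pair over the ground field $\K$. The new pair has the same weights, base point $a^0+x$, code $\tau(b)$, and node series $\sum_\gamma(\partial^\gamma g)(\bar v)z^\gamma/\gamma!$. By Taylor's formula, its inputs, outputs and matrices $J,M,C_k$ are the images under $\tau$ of the old ones. So Equation~\ref{eq:member} holds for it with $\tau(\nu)$, whose entries are power series.

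Let $N=\alpha W^2$, and suppose that the coefficients of $f$ of order at most $N$ are independent. So are the new coefficients $(\partial^\gamma f)(\bar u)/\gamma!$ with $|\gamma|\le N$, since setting $x=0$ recovers the old ones. In the new pair we can therefore make $f^\delta$ agree with $(\phi,0,\dots,0)$ through order $N$, for any polynomial $\phi$ of degree at most $N$ over the new ground field. Then every such $\phi(\bar u)$ lies in $\sum_kV_k+\mm^{N+1}$, where all symbols now refer to the new pair. This contradicts Lemma~2 below.
\end{proof}

In Lemmas 1 and 2, $\rank du=\alpha$, no $dv_k$ has a row space containing that of $du$, and $V_k$ is a $v_k$-module for $0\le k\le n$. A vector $X\in\K^d$ acts on $\K$ as the vector field $\sum_iX_i\,\partial/\partial x_i$.

\medskip
\noindent{\it Lemma 1:}
Some polynomial $\phi$ has $\phi(\bar u)\notin V_0+\dots+V_n$.

\begin{proof}
For each $k$, choose $X_k$ with $X_kv_k=0$ and $X_ku\ne0$. As $\F$ is infinite, some $\F$-linear combination $\lambda$ of the coordinates of $\bar u$ has $X_k\lambda\ne0$ for all $k$. We need two facts about a $v_k$-module $V$ with generator vector $c\in\K^e$.

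(a) A linear differential operator with coefficients in $\K$ maps $V$ into a $v_k$-module. This follows from
\[
\partial\big(c_i\psi(\bar v_k)\big)=(\partial c_i)\,\psi(\bar v_k)+\sum_lc_i\,(\partial v_{k,l})\,(\partial_l\psi)(\bar v_k).
\]

(b) Some operator $X_k^j+\sum_{l<j}\eta_lX_k^l$, with $j\le e$ and $\eta_l\in\K$, annihilates $V$. Indeed the first linear dependence among $c,X_kc,\dots,X_k^ec$ gives such an operator annihilating $c$. It commutes with multiplication by $\psi(\bar v_k)$, because $X_k\psi(\bar v_k)=0$.

Using (b), choose $\Lambda_0$ annihilating $V_0$. Using (a) and (b), successively choose $\Lambda_k$, monic of some order $j_k$ in $X_k$, annihilating $\Lambda_{k-1}\cdots\Lambda_0V_k$. Then $\Lambda=\Lambda_n\cdots\Lambda_0$ annihilates $\sum_kV_k$.

For a polynomial $p\in\K[T]$ and a positive integer $i$,
\[
X\big(\lambda^ip(i)\big)=\lambda^i\Big(i\,\frac{X\lambda}{\lambda}\,p(i)+(Xp)(i)\Big),
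\]
where $X$ acts on the coefficients of $p$. Hence $\Lambda(\lambda^i)=\lambda^ip(i)$ for one polynomial $p$, of degree $\sum_kj_k$, with leading coefficient $\prod_k(X_k\lambda/\lambda)^{j_k}\ne0$. Some positive integer $i$ is not a root of $p$, and then $\lambda^i\notin\sum_kV_k$.
\end{proof}

\noindent{\it Lemma 2:}
Suppose also that each $v_k$ has at most $\alpha$ coordinates and that the $V_k$ have fewer than $W$ generators in total. Let $N=\alpha W^2$. After re-expanding $u$, the $v_k$ and the generators, some polynomial $\phi$ of degree at most $N$ has $\phi(\bar u)\notin\sum_kV_k+\mm^{N+1}$.

\begin{proof}
Call $k$ \emph{large} if $\rank dv_k=\alpha$. Sort the large indices into classes $\kappa$ according to the row space of $dv_k$, and pick a representative $v_\kappa$ in each class. The kernels of $du$ and of the $dv_\kappa$ are distinct subspaces of the same dimension. A vector space over an infinite field is not a finite union of proper subspaces. So there are $X_*\in\ker du$ and $X_\kappa\in\ker dv_\kappa$, each lying in none of the other kernels. By (b) above, an operator $\Lambda_\kappa$, monic of order $j_\kappa$ in $X_\kappa$, annihilates all generators belonging to the class $\kappa$, and $\sum_\kappa j_\kappa<W$.

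Now re-expand all these objects. The generators and the coefficients of the vector fields and operators become power series. Each of our matrices attains its rank at the origin, and nonzero vectors are nonzero at the origin. If $dv_k$ has rank $\rho_k$, then $\rho_k$ coordinates of $\bar v_k$ extend to a formal coordinate system. A series whose differential lies in the row space of $dv_k$ has zero derivative in the remaining coordinates, so it is a series in those $\rho_k$ coordinates. Thus the modules in a class add up to one $v_\kappa$-module $V_\kappa$, which $\Lambda_\kappa$ annihilates. Also, if $k$ is not large, $\bar v_k$ is a series in at most $\alpha-1$ of its coordinates.

Choose a linear combination $\lambda_\kappa$ of the coordinates of $\bar v_\kappa$ whose linear part $\ell_\kappa$ is nonzero on $X_*(0)$ and on every $X_{\kappa'}(0)$ with $\kappa'\ne\kappa$. Put $\omega=\binom{N+\alpha-1}{\alpha-1}$, and work modulo $\mm^{N+1}+\sum_\kappa\lambda_\kappa^WV_\kappa$. A generator whose index is not large contributes at most $\omega$ dimensions to $\sum_kV_k$. A generator of $V_\kappa$ contributes at most $W\omega$, since only monomials of degree less than $W$ in $\lambda_\kappa$ survive. So $\sum_kV_k$ has dimension at most $W^2\omega$ in this quotient. The polynomials $\phi$ of degree at most $N$ form a space of dimension $\binom{N+\alpha}{\alpha}=(W^2+1)\omega$. If the lemma failed, some $\phi\neq0$ of degree at most $N$ would therefore satisfy
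\begin{equation}
\phi(\bar u)\equiv\sum_\kappa h_\kappa\pmod{\mm^{N+1}},\qquad h_\kappa\in\lambda_\kappa^WV_\kappa .
\label{eq:rel}
\end{equation}

Since $du(0)$ has rank $\alpha$, we have $\phi(\bar u)\notin\mm^{N+1}$. Let $e\le N$ be the lowest degree occurring in $\phi(\bar u)$ or in any $h_\kappa$, and let $H_*$ and $H_\kappa$ be their parts of degree $e$. Then $H_*=\sum_\kappa H_\kappa$. Taking lowest terms in $X_*\phi(\bar u)=0$ and $\Lambda_\kappa h_\kappa=0$ gives $X_*(0)H_*=0$ and $X_\kappa(0)^{j_\kappa}H_\kappa=0$. Constant vector fields commute, so
\begin{equation}
X_*(0)\prod_{\kappa'\ne\kappa}X_{\kappa'}(0)^{j_{\kappa'}}\,H_\kappa=0.
\label{eq:kill}
\end{equation}
But $H_\kappa$ is divisible by $\ell_\kappa^W$. If $H_\kappa\neq0$, each of the at most $W$ derivatives in Equation~\ref{eq:kill} lowers the exact power of $\ell_\kappa$ dividing it by one, and the result is nonzero. Hence every $H_\kappa$ vanishes, and so does $H_*$. This contradicts the choice of $e$.
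\end{proof}

The last lemma supplies smooth codes when only their pointwise existence is known. It plays the part that Ramsey theory plays in~\cite{kl15}, with one network $B_S$ for each learned support $S$.

\medskip
\noindent{\it Lemma 3:}
Suppose that $A(U)$ lies in the union of the images of countably many networks $B_S$. Suppose also that the $B_S$ are immersions, or that $A$ and the $B_S$ are analytic. Then each point of a dense open subset of $U$ has a neighborhood on which $A=B_S\circ b$, for one $S$ and a smooth $b$.

\begin{proof}
It suffices to find one such neighborhood inside any nonempty open $U'\subseteq U$. In the first case, cover the domain of each $B_S$ by countably many compact sets $Z$, each inside an open set on which $B_S$ is an embedding. The closed sets $A^{-1}(B_S(Z))$ cover $U'$. By Baire's theorem one of them has an interior point in $U'$, and near it $b=B_S^{-1}\circ A$ is smooth. In the second case, each analytic set $\{(a,b):A(a)=B_S(b)\}$ is a countable union of analytic manifolds~\cite{bm}. Their projections cover $U'$. By Sard's theorem, one projection is a submersion at a point over $U'$, and so has a smooth local section.
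\end{proof}

\noindent{\it Proof of the bottleneck ACS theorem:}
Treat all parameters of a formal pair as indeterminates, and let $\mathcal P$ be the polynomial ring that they generate over $\Q$. A \emph{pattern} is a choice of
\begin{itemize}
\item a minor of order $D+1$ of $[\,dA\ \ J\,]$, and a minor of order $\alpha$ of $du$;
\item for each $1\le k\le n$, an integer $\rho_k\ge0$ and a minor of order $\rho_k+1$ of the matrix that stacks $dv_k$ on $du$.
\end{itemize}
There are finitely many patterns. For a given one, let $\Delta\in\mathcal P$ be the product of the constant terms of the chosen minors. Let $I\subseteq\mathcal P$ be the ideal generated by the coefficients of $A-B(b)$ and the coefficients of all minors of order $\rho_k+1$ of $dv_k$, for every $k$.

\medskip
\noindent{\it Claim:}
$I$ contains $Q\Delta^{j}$ for some $j\ge1$ and some nonzero integer polynomial $Q$ in the coefficients of $f$. If no node has more than $\alpha$ inputs, $Q$ needs only the coefficients of order at most $\alpha W^2$.

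\begin{proof}
The products $Q\Delta^j$ of the stated kind, together with $1$, form a multiplicative set. If the claim fails, this set misses $I$, so it misses some prime ideal $\mathfrak p\supseteq I$. Let $\F$ be the fraction field of $\mathcal P/\mathfrak p$, which contains $\Q$. The images of the parameters form a formal pair over $\F$. Since $I\subseteq\mathfrak p$, this pair has $A=B(b)$ and $\rank dv_k\le\rho_k$. Since $\Delta\notin\mathfrak p$, it has $\rank[\,dA\ \ J\,]>D$ and $\rank du=\alpha$, and stacking $du$ raises the rank of each $dv_k$. Since no $Q$ lies in $\mathfrak p$, the relevant coefficients of $f$ are algebraically independent. This contradicts the Proposition.
\end{proof}

To \emph{cut} a set of nodes of $B$ is to delete them and make their outputs additional inputs of $B$. This does not increase $W$. Let $Q$ be the product of the polynomials given by the Claim, over all cuts of $B$, including the empty cut, and over all their patterns. Let $N$ bound the orders of its variables, taking $N=\alpha W^2$ if no node has more than $\alpha$ inputs. With a common exponent $j$, each cut and pattern has a finite identity
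\begin{equation}
Q\,\Delta^{j}=\sum_iG_iE_i,\qquad G_i\in\mathcal P,
\label{eq:cert}
\end{equation}
where the $E_i$ are among the listed generators of its ideal. Let $r$ bound the orders of all Taylor coefficients occurring in these identities. We will evaluate them on the Taylor expansion of smooth networks at a point near which each $dv_k$ has constant rank $\rho_k$. There, the $E_i$ that come from minors vanish.

\emph{Part (i).} Consider the points near which $\rho$ and all the ranks of the $dv_k$ are constant, each $\theta_k$ is either identically zero or nowhere zero, and $Q[f]\circ u\ne0$. They form a dense open set. Indeed, ranks are locally constant on a dense open set, each $\theta_k$ is continuous there, and the submersion $u$ pulls dense open sets back to dense open sets. Fix such a point. By the constant rank theorem, on a small neighborhood $\theta_k\equiv0$ exactly when node $k$ determines $u$. By irredundancy, $\theta_k>0$ for the other nodes of $A$.

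Cut the nodes in $\mK$ and append their outputs to $b$. Equation~\ref{eq:hyp} still holds, the code has length $D'=D+\sum_{k\in\mK}q_k$, and all remaining $\theta_k$ are positive. If $D'<\rho$, the cut decoder has a pattern with the actual ranks $\rho_k$ and with $\Delta\ne0$ at our point. The left side of Equation~\ref{eq:cert} is then nonzero and the right side is zero. Hence $D'\ge\rho$.

\emph{Part (ii).} Let $a$ be $L$-regular. We may assume that $\theta(a)>0$. By the Cauchy--Binet formula, the squares of the minors of order $e$ of a matrix sum to at least the squared product of its $e$ largest singular values. Appending to $dv_k$ a row at distance $\theta_k$ from its row space gives a matrix whose squared minors of order $\rho_k+1$ sum to $\theta_k^2$ times the corresponding sum of order $\rho_k$ for $dv_k$. Choose the pattern made of the largest minors. It satisfies
\[
|\Delta|\ \ge\ L^{-C_1}\prod_{k=1}^n\theta_k\ \ge\ L^{-C_2}\,\theta^{\,n_B},
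\]
where $n_B$ is the number of nodes of $B$, and $C_1,C_2$ depend only on the architectures. The $G_i$ are fixed polynomials in quantities bounded by $L$. So the right side of Equation~\ref{eq:cert} is at most a fixed power of $L$ times $\max_{|\gamma|\le r}|\partial^\gamma(A-B\circ b)(a)|$. This gives Equation~\ref{eq:stable} with $m=\max(1,jn_B)$.

\emph{Part (iii).} The value of $N$ was obtained above. For fixed $z$, the map from $p$ to the Taylor coefficients of $f_0+p$ at $z$ of order at most $N$ is an affine bijection. The zero set of $Q$ has measure zero, so $Q[f_0+p](z)\ne0$ for almost every $p$. Intersect these events over a countable dense set of points $z$. The Gaussian series almost surely converges everywhere. Conditioning on its terms of degree above $N$ reduces it to the case just treated, and there are only countably many architectures. This completes the proof of the theorem.\hfill$\square$

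\end{document}
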